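# Semi-Online Tree Fitting and Hierarchical Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In tree fitting, the input is a table of distances, and the task is to find an ultrametric or tree metric that reproduces them with least total error. We consider the online version, in which points arrive in adversarial order and each is attached to the tree permanently. Suppose that a random $\epsilon$-fraction of the points is available in advance. We give a polynomial-time algorithm whose expected error is $O(1/\epsilon^2)$ times the optimum, for any number of points and arbitrary distances, and we prove that this ratio is optimal. The result holds more generally for hierarchical correlation clustering. For that problem, the ratio remains independent of the input even when an adversary adds points to the sample after seeing it.

## 1 Introduction

Large hierarchies are often maintained by insertion. A tree, called the *backbone*, is built from the available data, and later points are attached without disturbing it. In biology this is known as phylogenetic placement [Balaban et al., 2020]. We ask how much accuracy must be lost by never rebuilding the tree.

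Our objective is the total error between the input distances and those of the tree. Offline, Ailon and Charikar [2011] gave an $O(\log n\log\log n)$-approximation, and Cohen-Addad et al. [2021] obtained the first constant factor. The underlying problem is *hierarchical correlation clustering*, which asks for nested solutions to a sequence of correlation clustering instances. An et al. [2025] approximate it within a factor of 26. All three results round a linear program over the entire input.

Online, even one level has competitive ratio $\Omega(n)$ [Mathieu et al., 2010]. Lattanzi et al. [2021] overcame this barrier in the *semi-online* model. They showed that the Pivot algorithm of Ailon et al. [2008] is $O(1/\epsilon)$-competitive when a random $\epsilon$-fraction of the vertices is revealed first.

Hierarchies have a further difficulty, because mistakes are inherited. Suppose that two points arrive and their distance is slightly wrong. The algorithm sees no inconsistency and reproduces that distance. Many copies of both points then arrive. Each copy must be placed beside its original, so one wrong entry causes quadratically many errors. A newcomer can also be pulled into a wrong cluster at a high level by a close neighbor at a low level, and then pull in others. Running Pivot on each level does not resolve this, since the resulting partitions need not be nested.

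**Our Contributions.** We show that the semi-online competitive ratio is $\Theta(1/\epsilon^2)$ for hierarchical correlation clustering, ultrametric fitting and tree metric fitting (Theorems 2, 3 and 5). Thus any constant sampling rate recovers the offline guarantee up to a constant. We know of no earlier constant competitive ratio for these problems with irrevocable placements, at any fixed sampling rate below one.

For hierarchical correlation clustering and ultrametrics, the same algorithm is $O(1/\epsilon^4)$-competitive when an adversary enlarges the sample after seeing it (Theorem 4).

The proof has three main parts. A local search prevents the backbone from concentrating its mistakes in poorly sampled regions. A greedy placement rule limits the inheritance of mistakes. Finally, a cluster that shows evidence of error starts charging a fixed price for entry. This price lets us bound the cost of wrongly merged pairs by half of itself plus $O(\mathrm{OPT}/\epsilon^2)$.

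**Additional related work.** Online algorithms with a sample have been studied for secretary problems [Kaplan et al., 2020], network design [Argue et al., 2022] and covering [Gupta et al., 2024, Hebbar et al., 2026]. Davies et al. [2025] treat $\ell_p$ objectives for single-level correlation clustering. Carmel et al. [2025] fit trees in data streams, where the output is chosen after all the data are read. Newman and Rabinovich [2023] study the multiplicative distortion of online tree embeddings.

We borrow several ideas. Cutting a traversal of the optimal tree at sampled points appears in the Steiner tree analysis of Argue et al. [2022]. Following one's earliest neighbor is inspired by Pivot, and our local moves resemble the prune-and-regraft moves of phylogenetics. Section 5 adapts the reduction of Agarwala et al. [1999].

## 2 Semi-Online Model for Hierarchical Clustering

**Definition 1** (Hierarchical Correlation Clustering). *The input is a set $V$ of $n$ vertices and a range of levels $[0,H)$. Each pair is positive on a finite union of intervals $[a,b)$ and negative elsewhere. A hierarchy is a right-continuous step function assigning a partition of $V$ to each level, with partitions becoming coarser as the level increases. At each level, a disagreement is a separated positive pair or a joined negative pair. The cost is the integral of the number of disagreements, and its minimum is $\mathrm{OPT}$.*

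Let $N_t(u)$ consist of $u$ and its positive neighbors at level $t$.

To fit an ultrametric to distances $D$, make $uv$ positive when $t\ge D(u,v)$. If $U(u,v)$ is the first level joining $u$ and $v$, or $H$ if there is none, the cost equals $\sum_{uv}|U(u,v)-D(u,v)|$. Here $H$ is any known upper bound on the distances, and it does not affect the ratios. Zero distances are allowed, and $D$ need not satisfy the triangle inequality.

**Definition 2** (Semi-Online Model). *The algorithm knows $\epsilon$. It receives the instance induced on a uniformly random set $S$ of $\epsilon n$ vertices and commits to a hierarchy on $S$. The other vertices arrive in an adversarial order, which may depend on $S$, and reveal their relations to earlier vertices. Each arrival $u$ receives a permanent placement $(h,v)$: it founds a new cluster at every level below $h$, and joins the cluster of the earlier vertex $v$ from level $h$ on. We allow $h=H$. The algorithm is $c$-competitive if its expected cost is always at most $c\cdot\mathrm{OPT}$.*

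We use the following offline result. It applies after cutting $[0,H)$ into pieces on which the input is constant.

**Theorem 1** [An et al., 2025]. *Hierarchical correlation clustering has a deterministic polynomial-time 26-approximation.*

Write $\mathcal A(X)$ for its output on the instance induced by $X$.

**Backbone algorithm**

1. Start with $T=\mathcal A(S)$.
2. A *candidate* is a singleton in $S$ or a set $N_t(x)\cap S$ with $x\in S$. A *move* consists of a candidate $X$, a level $h\in[0,H]$ and a vertex $y\in S$. It deletes $X$ from all clusters of $T$. Below $h$, it clusters $X$ by $\mathcal A(X)$. From $h$ on, it adds all of $X$ to what remains of the cluster of $y$.
3. While some move lowers the cost by more than $\mathrm{cost}(T)/|S|$, apply it.

In the online phase, clusters at a fixed level $t$ grow but never merge. Each cluster $C$ has a fixed *signature* $\sigma(C)$. This is $C\cap S$ for a backbone cluster, and $N_t(u)\cap S$ for a cluster founded by $u$. We use the following terms.

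- $C$ is *young* while $|C|\le 200|\sigma(C)|/\epsilon$.
- $C$ is *dense* if $|N_t(x)\cap C|\ge\frac34|C|$ for every $x\in C$.
- $C$ becomes *closed*, permanently, as soon as it is neither young nor dense. Its members at that moment form its *core* $\Gamma(C)$, of size $b(C)$.
- $C$ is *open* if it is neither young nor closed.

Open clusters are dense. No cluster is closed when created, and closed clusters may still receive vertices.

**Semi-Online Placement**

1. When $u$ arrives, let its *anchor set* $A_t(u)$ be $N_t(u)\cap S$. If this is empty, let $A_t(u)$ consist of the earliest vertex of $N_t(u)$, possibly $u$ itself.
2. Define the *loss* and *price* of joining a current cluster $C$ at level $t$ by
$$\ell_t=\min\{|A_t(u)|,\ 2|A_t(u)\setminus(C\cup\{u\})|\},$$
$$\pi_t=\frac{|\sigma(C)\,\triangle\,(N_t(u)\cap S)|}{\epsilon}+\begin{cases}4b(C)&\text{if $C$ is closed},\\ |C|&\text{if $C$ is open and }|N_t(u)\cap C|<\frac23|C|,\\0&\text{otherwise.}\end{cases}$$
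Founding a cluster has price zero and the loss given by $C=\emptyset$.
3. Choose a placement of minimum *score* $\int(\ell_t+\pi_t)\,dt$.

Both phases take polynomial time. There are $O(|S|)$ improving moves, and costs and scores are piecewise linear in $h$, so only breakpoints need to be tried.

## 3 Placement Using a Random Sample

**Theorem 2.** *Semi-Online Placement is $O(1/\epsilon^2)$-competitive for hierarchical correlation clustering, and hence for ultrametric fitting.*

The dependence on $\epsilon$ cannot be improved.

**Theorem 3.** *Let $\epsilon\le1/16$ and $n\ge1/\epsilon^2$. Every randomized semi-online algorithm for fitting ultrametrics or tree metrics has competitive ratio $\Omega(1/\epsilon^2)$.*

*Proof.* Let $m=\lfloor1/(8\epsilon)\rfloor$ and $M=2m^2$. Split $V$ into $X,Y,Z$ with $|X|=|Y|=m$, and fix $u\in X$ and $v\in Y$. Distances are zero within each part and $2M$ between $Z$ and the other parts. Between $X$ and $Y$ they equal $M+\beta$, except that $D(u,v)=M$. Then $\mathrm{OPT}=0$ for $\beta=0$, and $\mathrm{OPT}\le1$ for $\beta=1$.

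With probability at least $3/4$ we have $S\subseteq Z$. Let $u,v$ arrive first. The two instances agree so far, so an algorithm with finite ratio fits $S\cup\{u,v\}$ exactly. Take $\beta=1$, and let $\hat D$ be the final output. It is a tree metric in both problems. Let $c$ be the branching point of $u$, $v$ and $S$.

If some $x\in X$ has $\hat D(x,u)\ge M/2$, the cost is at least $m^2$. The same holds for $Y$ and $v$. Otherwise $c$ is the branching point of every triple $(x,y,z)\in X\times Y\times S$, so
$$\hat D(x,z)+\hat D(y,z)-\hat D(x,y)=3M.$$
The input gives $3M-1$ unless $(x,y)=(u,v)$. Using $m$ choices of $z$, we get $m(m^2-1)$ triples with error at least one. Each pair lies in at most $m$ of them, so the cost is at least $m^2-1$. $\square$

The rest of this section proves Theorem 2.

### 3.1 Preliminaries

Fix an optimal hierarchy, with clusters $P_t(u)$, and call its disagreements *errors*. Let $\mathrm{err}(u,v)$ be the measure of the levels at which $uv$ is an error. Put
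$$e_t(u)=|N_t(u)\triangle P_t(u)|,\qquad e^S_t(u)=|(N_t(u)\triangle P_t(u))\cap S|.$$
Omitting the subscript $t$ means integrating over levels. For a function $f$ on vertices, $f(X)=\sum_{x\in X}f(x)$.

Let $C_t(u)$ denote the algorithm's final clusters. Let $\mathrm{cross}(C)$ count the pairs in $C$ that the optimum separates at the same level, and set $\mathrm{Join}=\int\sum_C\mathrm{cross}(C)\,dt$. Define $\mathrm{Cut}$ likewise from the pairs that the optimum joins and the algorithm separates. Then
$$\mathrm{ALG}\le\mathrm{OPT}+\mathrm{Cut}+\mathrm{Join}.\tag{1}$$

Number the vertices $1,\dots,n$ so that every optimal cluster is an interval. Put each integer in a set $R$ independently with probability $\epsilon/2$. The event $\mathcal E=\{|R\cap V|\le\epsilon n\}$ has probability at least $1/2$. We generate $S$ by conditioning on $\mathcal E$ and adding uniformly random vertices to $R\cap V$. By symmetry, $S$ is uniform.

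An error does more harm where the sample is sparse, so we give errors random weights. Divide the integers into blocks of length $\lceil1/\epsilon\rceil$. A block is *hit* if it meets $R$.

**Definition 3** (Tame Weight). *A weight assigns to each block $j$ a random variable $\xi_j\ge1$ that is a nonincreasing function of the hit indicators. It is tame if there are variables $\xi_j^{(r)}$, each determined by the blocks within distance $r$ of $j$, such that for all $p,r\ge1$,*
$$\mathbb E\,\xi_j^p\le c_p,\qquad\mathbb P(\xi_j\ne\xi_j^{(r)})\le c_pr^{-p}.$$
*These bounds refer to the unconditioned law of $R$, and $c_p$ is independent of $j$, $\epsilon$ and the instance. We write $\xi(u)$ for the weight of the block containing $u$.*

Sums and products of tame weights are tame. Below, $\xi'$ and $\xi''$ denote tame weights that depend only on $\xi$ and may change between uses. The next lemma is proved in Appendix A.

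**Lemma 1.** *For every tame $\xi$ there are a constant $K\ge1$ and tame $\xi',\xi''$ such that, for every $S\supseteq R\cap V$, every interval $I\subseteq V$ and every $x\in I$,*
$$\epsilon\,\xi(I)\le K|I\cap S|+\xi'(x)\le\xi''(x)\max\{1,|I\cap S|\}.$$
*For $\xi\equiv1$ one may take $K=24$. In that case we write $\xi_0,\xi_1$ for $\xi',\xi''$.*

Define the budget
$$B(\xi)=\sum_u\sum_{v\ne u}\xi(u)\,\epsilon^{-|\{u,v\}\cap S|}\,\mathrm{err}(u,v).$$
A quantity is *affordable* if, for some tame $\xi$, it is at most $B(\xi)$ for every $S\supseteq R\cap V$ and every arrival order.

**Lemma 2.** *For tame $\xi$ and a uniform sample, $\mathbb E[B(\xi)\mid\mathcal E]=O(\mathrm{OPT})$.*

*Proof.* Given $R$, any $i$ specified vertices outside $R$ are all added to $S$ with probability at most $\epsilon^i$. Conditioning on vertices being in $R$ cannot increase $\mathbb E\,\xi(u)$. Hence, for $W\subseteq\{u,v\}$,
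$$\mathbb E[\xi(u)1_{W\subseteq S}\mid\mathcal E]\le2\sum_{W'\subseteq W}\epsilon^{|W\setminus W'|}(\epsilon/2)^{|W'|}\,\mathbb E\,\xi(u)=O(\epsilon^{|W|}).$$
Multiply by $\epsilon^{-|W|}\mathrm{err}(u,v)$ and sum over $W,u,v$. $\square$

It therefore suffices to show that $\epsilon^2\mathrm{Cut}$ and $\epsilon^2\mathrm{Join}$ are affordable. From here on the argument is deterministic.

### 3.2 Bounding Cost of $S$

For $x\in S$, let $d_t(x)=|T_t(x)\triangle(P_t(x)\cap S)|$, where $T_t(x)$ is the backbone cluster of $x$. Theorem 1 gives
$$\mathrm{cost}(T)+d(S)=O(e^S(S)).\tag{2}$$
We need more than this, because a sample point with many unsampled copies passes its mistakes to all of them. The local search supplies the following bound, proved in Appendix A.

**Lemma 3.** *Let $J$ be a set of consecutive sample points. Let $\lambda_J$ be the maximum of $d$ on the at most two sample points bordering $J$, or zero if there are none. Every $x\in J$ satisfies*
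$$d(x)\le\lambda_J+O\big(|J|\,e^S(J)+\mathrm{cost}(T)/|S|\big).$$

**Lemma 4.** *For every tame $\xi$, the quantity $\frac1\epsilon\sum_{x\in S}\xi(x)d(x)$ is affordable.*

*Proof.* For each $\lambda\ge0$, split $\{x\in S:d(x)>\lambda\}$ into maximal runs of consecutive sample points. Then $\sum_x\xi(x)d(x)=\int\sum_J\xi(J)\,d\lambda$.

Call a run *heavy* if $\epsilon\xi(J)>2K|J|$. The other runs contribute at most $2Kd(S)/\epsilon$. For a heavy run, Lemma 1 gives $|J|\le\xi'(x)$ and $\epsilon\xi(J)\le2\xi'(x)$ for every $x\in J$.

The runs over all $\lambda$ form a laminar family, so the maximal heavy runs are disjoint. Such a run $J$ and its subruns occur only when $\lambda\ge\lambda_J$. By Lemma 3 they contribute at most
$$\xi(J)\cdot O\big(|J|\,e^S(J)+\mathrm{cost}(T)/|S|\big).$$
Sum over $J$, using (2) and $\epsilon\xi(V)\le|S|\min_V\xi''$. We obtain $\sum_x\xi(x)d(x)\le\frac1\epsilon\sum_{x\in S}\psi(x)e^S(x)$ for a tame $\psi$. Errors inside $S$ have coefficient $\epsilon^{-2}$ in the budget, which proves the lemma. $\square$

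### 3.3 Bounding the Prices

Write $\ell_t(u)$ and $\pi_t(u)$ for the loss and price of the placement chosen by $u$. Let $C^-_t(u)$ be the cluster that $u$ joined, just before it joined, or $\emptyset$ if $u$ founded it. The *gain* $g_t(u)$ is the loss of founding a cluster minus $\ell_t(u)$. It is zero if $u\in A_t(u)$, and otherwise equals $\max\{0,\,2|A_t(u)\cap C^-_t(u)|-|A_t(u)|\}$. With $\nu(C)=\max\{1,|C\cap S|\}$, it follows that
$$g_t(u)\le|N_t(u)\cap C^-_t(u)|,\qquad g_t(u)\le\nu(C_t(u)).\tag{3}$$

The vertex $u$ could have postponed joining until any higher level $\tau$. Hence $\int_0^\tau\pi_t(u)\,dt\le\int_0^\tau g_t(u)\,dt$ for every $\tau$. Integrating over thresholds gives
$$\int m(t)\pi_t(u)\,dt\le\int m(t)g_t(u)\,dt\qquad\text{for every nonincreasing }m\ge0.\tag{4}$$

We also use *ideal* versions of these quantities, marked by stars. They replace $N_t(u)$ by $P_t(u)$ in the anchor set and in the first term of the price. Since $|A_t(u)\triangle A_t^*(u)|\le3e_t(u)$, every placement satisfies
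$$|\ell_t-\ell_t^*|\le6e_t(u),\qquad|\pi_t-\pi^*_t|\le e^S_t(u)/\epsilon.\tag{5}$$

An online vertex $u$ is a *leader at level $t$* if $g^*_s(u)=0$ for all $s\le t$. Informally, only errors attracted it to its clusters up to that level. Founders are leaders. The *representatives* at level $t$ are the leaders and the sample points.

Let $I(x)$ be the interval extending from $x$ in each direction up to and including the next sample point, or to the end of $V$. Put $\overline X=\bigcup_{x\in X}I(x)$. If $X$ is an interval, then $\overline X$ is an interval with at most $|X\cap S|+2$ sample points.

**Lemma 5.** *For every tame $\xi$ there is a tame $\xi'$ such that, for any final cluster $C$ and optimal cluster $P$ at the same level,*
$$\epsilon\,\xi(\overline{P\cap C})\le\sum_{\text{representatives }x\in P\cap C}\xi'(x).$$

*Proof.* Call an optimal cluster $P'\subseteq P$ *captured* if it meets $S$ and more than half of its sample points lie in $C$. We claim that for each $u\in P\cap C$, the interval $I(u)$ lies in $I(x)$ for a representative $x\in P\cap C$, or in $\overline{P'}$ for a captured $P'$.

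Use induction on arrival time. If $u$ is not a representative, then $g_s^*(u)>0$ at some level $s$ no higher than that of $C$. If $P_s(u)$ meets $S$, it is captured. Otherwise its earliest vertex $v$ precedes $u$, lies in $P\cap C$, and has $I(v)=I(u)$. This proves the claim.

The maximal captured clusters are disjoint. By Lemma 1, each satisfies
$$\epsilon\xi(\overline{P'})\le3|P'\cap S|\min_{P'}\xi''\le6\,\xi''(P'\cap S\cap C).$$
Also $\epsilon\xi(I(x))\le3\xi''(x)$. Adding these bounds proves the lemma. $\square$

For a tame $\psi$, define the *$\psi$-credit* of $x$ at level $t$ as the sum of the following terms.

- **(a)** $(\psi(x)+\psi(y))\,\epsilon^{-|\{x,y\}\cap S|}$, for each error $xy$ at level $t$.
- **(b)** $\psi(x)\,|\sigma(C_t(x))\triangle(P_t(x)\cap S)|/\epsilon$, if $x$ is a representative.
- **(c)** $\psi(x)\pi_t(x)$, if $x$ is a leader.
- **(d)** $\pi_t(x)\min_{C_t^-(x)}\psi$, if $x$ is online and $C_t^-(x)$ is nonempty and disjoint from $P_t(x)$.

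**Lemma 6.** *The total credit, summed over vertices and integrated over levels, is affordable.*

*Proof.* The terms (a) total $2B(\psi)$.

For (c), apply (4) to the indicator that $x$ is a leader. At those levels, (5) gives $g_t(x)\le12e_t(x)$.

In (b), the symmetric difference has size $d_t(x)$ for a sample point and at most $\epsilon\pi_t(x)+e_t^S(x)$ for a leader. Use Lemma 4, (a) and (c).

In (d), the coefficient of $\pi_t(x)$ is nonincreasing from the level at which $x$ joins, and we extend it as a constant below that level. So (4) replaces $\pi_t(x)$ by $g_t(x)$. By (3), the gain is at most the number of positive pairs $xy$ with $y\in C_t^-(x)$. These are all errors, so (a) pays for them. $\square$

The next lemma says that a cluster closes only when there is enough credit to pay its price. Its proof is a case analysis, given in Appendix A.

**Lemma 7.** *For every tame $\xi$ there is a tame $\psi$ with the following property. The total $\psi$-credit of a final cluster $C$ is at least $b(C)\,\epsilon\xi(\overline C)$ if $C$ is closed, and at least $\epsilon^2\mathrm{cross}(C)$ otherwise.*

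In particular, the following is affordable for every tame $\xi$:
$$\Phi(\xi)=\int\sum_{C\text{ closed}}b(C)\,\epsilon\xi(\overline C)\,dt.$$

### 3.4 Bounding Cost of $V\setminus S$

Let $F^*(u)$ be the ideal score of the placement of $u$. All ideal anchors of $u$ are present when it is placed, so
$$\ell_t^*(u)=\min\{|A_t^*(u)|,\ 2|A_t^*(u)\setminus C_t(u)|\}\ \ge\ |A_t^*(u)\setminus C_t(u)|.\tag{6}$$
For $x\in S$, define $\ell_t^*(x)$ by the same formula and set $F^*(x)=\ell^*(x)+d(x)/\epsilon\le3d(x)/\epsilon$. Lemma 1 also gives
$$|P_t(u)|\le\xi_1(u)\,|A^*_t(u)|/\epsilon.\tag{7}$$

**Lemma 8.** *The quantity $\Psi=\epsilon\sum_u\xi_1(u)F^*(u)$ is affordable, and $\epsilon^2\mathrm{Cut}\le\Psi$.*

*Proof.* For an online vertex $u$, let $s$ be the first level at which $P_s(u)$ contains an earlier vertex. Since $P_s(u)$ is an interval, it contains an earlier vertex $v\in I(u)$. Call $v$ the *mentor* of $u$, and consider the placement $(s,v)$. If there is no such level, use $h=H$, which has ideal score zero.

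Below $s$, this placement has zero ideal loss and price. From $s$ on, its ideal loss equals that of $v$. Its ideal price can exceed that of $v$ in three ways.

1. If $v$ founded the cluster, the signature term is $e^S_t(v)/\epsilon$.
2. If the cluster $C$ is open and charges $|C|$, then density gives $|C|/12\le|N_t(v)\setminus N_t(u)|\le e_t(u)+e_t(v)$.
3. If $C$ closed before $u$ arrived and $v\in\Gamma(C)$, there is a new charge of $4b(C)$.

The algorithm minimizes the score. By (5), $F^*(u)$ is therefore at most $F^*(v)$, plus these increases, plus $12e(u)+2e^S(u)/\epsilon$.

Now follow mentors starting from an online vertex $z$, stopping at a sample point or a vertex without a mentor. The chain stays in $I(z)$. Arrival times decrease along it, so each closed cluster causes the third increase at most once. It does so only if it meets $I(z)$, in which case $z\in\overline C$. Thus
$$F^*(z)\le O\Big(e(I(z))+\frac{e^S(I(z))+d(I(z)\cap S)}{\epsilon}\Big)+4\int\sum_{C\text{ closed}:\,z\in\overline C}b(C)\,dt.$$
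Multiply by $\epsilon\xi_1(z)$ and sum. For online $z$, the condition $x\in I(z)$ implies $z\in I(x)$, and $\epsilon\xi_1(I(x))$ is bounded by a tame weight at $x$. So Lemma 4 and the affordability of $\Phi(\xi_1)$ bound the sum. Lemma 4 also bounds the terms of $\Psi$ from $S$.

Finally, suppose that the algorithm separates two members $u,u'$ of an optimal cluster $P$. Each ideal anchor of $P$ is separated from at least one of them, so $\ell^*_t(u)+\ell^*_t(u')\ge|A^*_t(u)|$ by (6). The number of such pairs is at most $\sum_{u\in P}|P|\,\ell_t^*(u)/|A_t^*(u)|$. Now (7) gives $\epsilon^2\mathrm{Cut}\le\Psi$. $\square$

It remains to control the growth of closed clusters. A late entrant needs a large gain, so it must share the clusters of a core vertex over a long range of lower levels. Many late entrants therefore create many joined pairs at those levels too.

**Lemma 9.** $\displaystyle\ \epsilon^2\int\sum_{C\text{ closed}}|C\setminus\Gamma(C)|^2\,dt\le\tfrac12\epsilon^2\mathrm{Join}+\tfrac14\Psi+\Phi(\xi_1)$.

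*Proof.* Cut $[0,H)$ into finitely many pieces on which the input and both hierarchies are constant. A *segment* is a piece $[t_0,t_1)$ together with a closed final cluster $C$ on it. For a segment write $w=t_1-t_0$, $\Gamma=\Gamma(C)$, $b=|\Gamma|$ and $U=C\setminus\Gamma$.

View the final hierarchy as a forest whose points are pairs $(s,X)$, with $X$ a cluster at level $s$. Extend it to negative levels by singletons. The *path* of $u$ consists of the points $(s,C_s(u))$. Measure *volume* along a path by $\nu(X)\,ds$.

*Step 1: disjoint windows.* Process the segments in order of closing time, breaking ties arbitrarily. On the path of each core vertex, a segment takes the highest free portion below $t_1$ of volume $4bw$. These choices agree where paths coincide. Their union is the segment's *window* $W$. Windows are disjoint, and every path meets $W$ in volume at most $4bw$.

*Step 2: the path of each $u\in U$ meets $W$ in volume exactly $4bw$.* Let $h\le t_0$ be the first level at which $C_h(u)$ contains a core vertex $c$. Let $x$ be the earliest member of the cluster of $u$ just below $h$. Then $x$ arrived after $C$ closed, and it was placed at level $h$. The paths of $u$, $x$ and $c$ agree from $h$ on.

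Suppose that a positive volume of $W$ lies below $h$ on the path of $c$. Just after $W$ is chosen, the stretch $[h,t_1)$ of this path is fully taken. Extend it to a maximal fully taken stretch $[h,\tau)$.

Consider a segment that owns part of this stretch. It lies on this path, and it closed before $x$ arrived. Its piece starts at or above $h$, because $h$ is a breakpoint. Its piece ends at or below $\tau$, because it takes the highest free points first. So $x$ paid at least $4b'w'$ on that piece, where $b',w'$ are the parameters of that segment.

Each owner has volume at most $4b'w'$ in the stretch, and $W$ has strictly less than $4bw$. Consequently
$$\int_h^\tau\pi_t(x)\,dt>\int_h^\tau\nu(C_t(x))\,dt\ge\int_h^\tau g_t(x)\,dt,$$
which contradicts (4).

*Step 3: counting pairs.* Integrals over $W$ are with respect to $ds$. Step 2 gives $\int_W\nu(X)|X\cap U|=4bw|U|$. Every $X$ in $W$ meets $\Gamma$ and has $X\cap S\subseteq\Gamma$. Hence
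$$\int_W\nu(X)^2\le\int_W\nu(X)|X\cap\Gamma|=4b^2w.$$
The Cauchy–Schwarz inequality now yields $4w|U|^2\le\int_W|X\cap U|^2$.

For $u\in X$, (6) gives $|A_s^*(u)|\le\nu(X)+\ell_s^*(u)$. Together with (7),
$$|X\cap U|^2\le2\,\mathrm{cross}(X)+\sum_{u\in X\cap U}|P_s(u)|\le2\,\mathrm{cross}(X)+\frac1\epsilon\sum_{u\in X\cap U}\xi_1(u)\big(\ell_s^*(u)+\nu(X)\big).$$
Integrate over the disjoint windows and multiply by $\epsilon^2$. The three terms contribute at most $2\epsilon^2\mathrm{Join}$, $\Psi$ and $4\Phi(\xi_1)$. Divide by four. $\square$

*Proof of Theorem 2.* A closed cluster satisfies $\mathrm{cross}(C)\le|C|^2/2\le b(C)^2+|C\setminus\Gamma(C)|^2$. After multiplication by $\epsilon^2$, the terms $b(C)^2$ contribute at most $\Phi(1)$. Lemmas 6 and 7 handle the clusters that never close. By Lemmas 8 and 9,
$$\epsilon^2\mathrm{Join}\le\tfrac12\epsilon^2\mathrm{Join}+\text{an affordable quantity}.$$
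So $\epsilon^2\mathrm{Join}$ is affordable. With (1) and Lemma 8, we get a tame $\xi$ for which
$$\mathrm{ALG}\le B(\xi)/\epsilon^2\quad\text{for every }S\supseteq R\cap V\text{ and every arrival order.}\tag{8}$$
Lemma 2 completes the proof. $\square$

## 4 Random Sample with Adversarial Additions

Inequality (8) does not require all of $S$ to be random. This lets us treat a stronger adversary.

**$\epsilon$-Random Sample with Additions**

1. A uniformly random set $S_0$ of $\epsilon n$ vertices is drawn.
2. The adversary sees $S_0$ and chooses any $S$ with $S_0\subseteq S\subseteq V$.
3. The algorithm receives $\epsilon$ and the instance induced on $S$, but is not told $S_0$.

The corruption model of Lattanzi et al. [2021] fixes $\alpha n$ adversarial vertices and then samples $(\epsilon-\alpha)n$ others. It is a special case with rate $\epsilon-\alpha$: draw $S_0$, and redraw those of its members that fall in the adversary's set.

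**Theorem 4.** *With adversarial additions, Semi-Online Placement is $O(1/\epsilon^4)$-competitive.*

*Proof.* Generate $S_0$ from $R$ as in Section 3.1. For every choice of $S$, (8) gives $\mathrm{ALG}\le\epsilon^{-4}\sum_u\xi(u)e(u)$. Finally, $\mathbb E[\xi(u)\mid\mathcal E]=O(1)$ and $\sum_ue(u)=2\,\mathrm{OPT}$. $\square$

## 5 Tree Metrics

Here the output is the path metric of a weighted tree containing the points. The output distance between two points becomes permanent once both have arrived.

**Theorem 5.** *Given a uniform sample of $\epsilon n\ge2$ points, tree metric fitting has a polynomial-time $O(1/\epsilon^2)$-competitive algorithm.*

*Proof.* Choose a uniform root $r\in S$, and put
$$\rho(u)=D(r,u),\qquad\gamma^0(u,v)=\tfrac12\big(\rho(u)+\rho(v)-D(u,v)\big).$$
Let $\gamma(u,v)$ be the point of $[0,\min\{\rho(u),\rho(v)\}]$ nearest to $\gamma^0(u,v)$. Given $r$, the set $S\setminus\{r\}$ is a uniform sample of rate at least $\epsilon/2$. Use Theorem 2 to fit an ultrametric $U$ to $H-\gamma$ on $V\setminus\{r\}$.

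Give each $u$ a path of length $\rho(u)$ from $r$. Let the paths of $u$ and $v$ share their first $\min\{H-U(u,v),\rho(u),\rho(v)\}$ units. The ultrametric inequality makes this a tree, and its distances are determined online. Distances to $r$ are exact. The error on any other pair is at most $2|H-U-\gamma|+2|\gamma-\gamma^0|$.

Let $D^*$ be an optimal tree metric, and define $\gamma^*$ from $D^*$ as $\gamma^0$ was defined from $D$. Put $\eta=|D-D^*|$ and $\theta(u,v)=\eta(u,v)+\eta(r,u)+\eta(r,v)$. Then $|\gamma^0-\gamma^*|\le\theta/2$ and $0\le\gamma^*(u,v)\le\min\{\rho(u),\rho(v)\}+\theta(u,v)$. It follows that $|\gamma-\gamma^0|\le3\theta/2$ and $|\gamma-\gamma^*|\le2\theta$.

The function $\max\{0,H-\gamma^*\}$ on distinct pairs is an ultrametric, so the auxiliary optimum is at most $2\sum\theta$. Given $r$, the expected error is therefore $O(\epsilon^{-2})\sum\theta$. Since $r$ is uniform in $V$, we have $\mathbb E\sum\theta\le3\,\mathrm{OPT}$. $\square$

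## 6 Conclusion

A random constant fraction of the data suffices to build a tree that never needs revision and has expected total error within a constant factor of the optimum. The optimal ratio rises from $\Theta(1/\epsilon)$ for flat clustering to $\Theta(1/\epsilon^2)$ for hierarchies, however many levels they have. We have not optimized the constants or evaluated the algorithm experimentally. The right exponent under adversarial additions, which lies between 2 and 4, is left open. So is the existence of a constant competitive ratio for random arrivals without a sample.

## A Omitted Proofs

*Proof of Lemma 1.* Let $\mu$ be a uniform bound on $\mathbb E\,\xi_j$, and put $K_1=4(\mu+2)$. For an interval $J$ of $m$ blocks, define its *excess* as $\sum_{j\in J}\xi_j-K_1\mathrm{hits}(J)$. We first show that the excess is positive with probability $O_p(m^{-p})$ for every $p$.

Take $r=\lceil m^{1/4}\rceil$, and let $\zeta_j$ be $\xi_j^{(r)}$ truncated to $[0,r]$. Tameness gives $\mathbb P(\zeta_j\ne\xi_j)=O_p(r^{-p})$ for every $p$. In particular, $\mathbb E\,\zeta_j\le\mu+1$ for large $m$. Each residue class modulo $2r+1$ in $J$ contains $\Omega(m^{3/4})$ independent variables $\zeta_j$. By Hoeffding's inequality, its average exceeds $\mu+2$ with probability $\exp(-\Omega(m^{1/4}))$. Blocks are hit independently with probability above $1/3$, so $\mathrm{hits}(J)\ge m/4$ except with probability $\exp(-\Omega(m))$. A union bound proves the claim.

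Let $\hat\xi_j$ be one plus the largest positive excess of an interval containing $j$, or one if there is none. It is nonincreasing in the hits. Let $L$ be the greatest length of such an interval, or zero if there is none. Then $\mathbb P(L\ge m)=O_p(m^{-p})$ for every $p$, and
$$\hat\xi_j\le1+\sum_{|i-j|<L}\xi_i.$$
Splitting by the value of $L$ and applying Cauchy–Schwarz bounds every moment of $\hat\xi_j$. For a local approximation, use only intervals of length at most $r/2$ and replace each $\xi_i$ by $\xi_i^{(\lfloor r/2\rfloor)}$. Thus $\hat\xi$ is tame.

Among the blocks meeting a vertex interval $I$, at most $|I\cap S|+2$ are hit. Blocks have length at most $2/\epsilon$, so for $x\in I$,
$$\epsilon\xi(I)\le2K_1(|I\cap S|+2)+2\hat\xi(x).$$
Take $K=2K_1$, $\xi'=4K_1+2\hat\xi$ and $\xi''=K+\xi'$. For $\mu=1$ this gives $K=24$. $\square$

*Proof of Lemma 3.* Restrict the optimal hierarchy to $S$. Replace each cluster that lies inside $J$ and is not a candidate by its maximal subclusters that are candidates, allowing singletons. This gives a hierarchy $Q$.

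If a cluster is replaced at level $t$, each of its members $z$ has $e_t^S(z)\ge1$. So $Q$ differs from the optimum only on pairs inside $J$, and by at most $|J|e^S(J)$ in total. Put $\eta=|J|e^S(J)+\mathrm{cost}(T)/|S|$. The cost of $Q$ on pairs meeting $J$ is $O(\eta)$.

Let $\Delta(z,Z)$ be the total measure of disagreement between $T$ and $Q$ on pairs from $z$ to $Z$. Let $Y$ be the largest cluster of $Q$, or singleton, with $x\in Y\subseteq J$. It is a candidate. Put $Z=S\setminus Y$, and let $h$ be the first level with $Q_h(x)\not\subseteq J$, or $H$ if there is none.

Consider the move $(Y,h,y)$, where $y\in Y$ or $y\in Q_h(x)$. After it, the pairs inside $Y$ cost $O(\eta)$, by Theorem 1 below $h$ and by agreement with $Q$ from $h$ on. Between $Y$ and $Z$, the new hierarchy differs from $Q$ by at most $|Y|\Delta(y,Z)$. Pairs inside $Z$ are unchanged. The move saves at most $\mathrm{cost}(T)/|S|$, so the triangle inequality gives
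$$\Delta(x,Y)+\sum_{z\in Y}\Delta(z,Z)\le|Y|\,\Delta(y,Z)+O(\eta).\tag{9}$$

If $h=H$, the first term on the right can be omitted, and $\Delta(x,S)=O(\eta)$. Otherwise let $m=\min_{y\in Y}\Delta(y,Z)$. Applying (9) to a minimizer gives $\Delta(x,S)\le m+O(\eta)$. The cluster $Q_h(x)$ consists of consecutive sample points, so it contains a point $y$ bordering $J$. Applying (9) to this point gives $m\le d(y)+O(\eta)\le\lambda_J+O(\eta)$. In both cases the lemma follows from $d(x)\le\Delta(x,S)+\eta$. $\square$

*Proof of Lemma 7.* Fix a level and a final cluster $C$. Call a quantity *covered* if it is at most the $\psi$-credit of $C$ for a tame $\psi$ depending only on $\xi$. Put $k=|\sigma(C)|$, and for each optimal cluster $P$ put $\delta(P)=|\sigma(C)\triangle(P\cap S)|$.

Call $P$ *matched* if $\delta(P)<k/2$. There is at most one matched cluster, and it has $|P\cap S|\le2k$. Let $C^\circ$ be the set of members of $C$ in unmatched clusters. By Lemma 5 with weight one, credit (b) covers $k|C^\circ|$.

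If $C$ is young, then $\epsilon^2\mathrm{cross}(C)\le\epsilon^2|C||C^\circ|\le200k|C^\circ|$. If $C$ is open, each cross pair has an endpoint whose optimal cluster contains at most half of $C$. By density, this endpoint has at least $|C|/4$ errors, so (a) covers $\mathrm{cross}(C)$.

Now let $C$ be closed. Write its core as $\Gamma=X\cup\{u\}$, where $u$ arrived last. Then $200k/\epsilon<b\le2|X|$. Lemma 1 gives $\epsilon|P|\le24|P\cap S|+\xi_0(y)$ for every $y\in P$, and therefore
$$|P\cap S|\le2k\ \text{ and }\ |P|\ge b/4\quad\Longrightarrow\quad k\le\min_P\xi_0.\tag{10}$$

For each $P$ meeting $C$, we must cover $b\,\epsilon\xi(\overline{P\cap C})$. By Lemma 5, it suffices that each representative $x\in P\cap C$ *pays*, meaning that its own credit is at least $b\,\xi'(x)$. For at most one $P$ we instead cover $b\,\epsilon\xi(\overline P)$ directly. Representatives outside $\Gamma$ are leaders with price at least $4b$, so they pay by (c).

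*Case 1: $X$ was young.* Then $k\ge1$ and $b\le400k/\epsilon$, so representatives of unmatched clusters pay by (b). For the matched cluster $P$, Lemma 1 gives
$$b\,\epsilon\xi(\overline P)=O\Big(\frac k\epsilon\big(k+\min_P\xi'\big)\Big)=O\Big(\frac{k^2+\min_P\xi'^2}{\epsilon}\Big).$$
If $|P\cap\Gamma|<b/2$, then $k^2/\epsilon\le k|C^\circ|$ is covered. Otherwise (10) gives $k^2\le\min_P\xi_0^2$. It remains to cover $\min_P\xi''/\epsilon$ for a given tame $\xi''$.

- If $\delta(P)\ge1$, use (b) for a representative in $P\cap C$. One exists by Lemma 5.
- If $\Gamma\subseteq P$, then $\Gamma$ is not dense, so some member has more than $b/4\ge1/\epsilon$ errors. Use (a).
- Otherwise $\sigma(C)=P\cap S$, and the earliest vertex $v\in\Gamma\setminus P$ is online. If $v$ has a positive neighbor in $\sigma(C)$, that pair is an error with an endpoint in $P\cap S$, and (a) applies. If not, then $v$ is not the founder, and it joined a subset of $P$ at price at least $k/\epsilon$. Use (d).

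*Case 2: $X$ was open, and hence dense.* Consider a representative $x\in\Gamma$ whose optimal cluster contains at most half of $X$. If $x\in X$, it has at least $|X|/4$ errors. If $x=u$, it has price at least $|X|$ or at least $|X|/6$ errors. So it pays by (a) or (c).

There remains at most one cluster $P$, containing more than half of $X$. It has $|P|\ge b/4$. If $|P\cap S|>2k$, then $\delta(P)\ge|P\cap S|/2$. Lemma 1 gives $b\le8\xi_1(x)\delta(P)/\epsilon$ for every $x\in P$, so its representatives pay by (b).

If $|P\cap S|\le2k$, then (10) and Lemma 1 give $\epsilon\xi(\overline P)\le\min_P\xi''$. We cover $b\min_P\xi''$ as follows.

- If $X\not\subseteq P$, a vertex of $X\setminus P$ has at least $|X|/4$ positive neighbors in $P$. Use (a).
- If $\Gamma\subseteq P$, some member has more than $b/4$ errors, since $\Gamma$ is not dense. Use (a).
- If $X\subseteq P$ and $u\notin P$, then $u$ has at least $2|X|/3$ positive neighbors in $P$, or price at least $|X|$. Use (a) or (d). $\square$
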